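# Exact morphological filters in topology optimization: existence and nonexistence of solutions for minimum compliance problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Cascades of $fW$-mean filters are known to give the continuous minimum compliance problem a solution. Many of these filters are smooth substitutes for dilation and erosion, the exact max and min operators, which that theory does not cover. In this paper, we extend the existence theorem to a class of cascades containing exact dilations and erosions over scaled copies of one open, bounded, convex, and symmetric shape. For cascades of such operators alone, with untruncated neighborhoods in dimension $d\ge2$, our condition is necessary and sufficient. A solution exists for all domains, loads, and volume bounds if and only if the partial sums of the signed radii, starting from zero, end at their maximum or minimum, or $d=2$ and the shape is strictly convex. Thus, the exact open–close filter guarantees existence for discs, but not for octagons, and not for any such shape in three dimensions. Under the same condition and with a positive minimum stiffness, optimal physical designs for exponential filters converge along subsequences to optimal physical designs for the exact filter.

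**Keywords** Topology optimization · Nonlinear filters · Mathematical morphology · Existence of solutions · Minimum length scale

## 1 Introduction

Penalized material distribution problems generally lack solutions, since ever finer structures keep improving the objective. Density filtering is a standard remedy. Bourdin (2001) proved existence of solutions for the linear filter. Hägg and Wadbro (2017) generalized this result to $fW$-mean filters and noted that their proof extends to cascades of such filters. Papadopoulos (2023) treats existence and finite element convergence for abstract filters whose outputs are bounded in $W^{1,\infty}$ and which turn weak convergence into strong convergence.

Several popular nonlinear filters imitate the dilate and erode operators of mathematical morphology and their compositions open, close, open–close, and close–open (Sigmund 2007; Svanberg and Svärd 2013). It is the exact operators that preserve binary designs and define minimum length scales (Hägg and Wadbro 2018). The existence results above do not apply to them, because a maximum over a neighborhood is not continuous under weak convergence.

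Two lines of geometric work are related. Optimal shapes exist under uniform cone or two-sided ball conditions (Chenais 1975; Dalphin 2018), but morphologically filtered designs may have cusps and need not satisfy these conditions. Closer to our problem, Longinetti et al. (2022) studied complements of unions of open Euclidean balls of a fixed radius. They proved that this class is closed under Hausdorff limits in the plane (their Corollary 4.8) but not in three dimensions (their Theorem 5.7). We find a corresponding dichotomy for every norm, for gray-scale designs, and for cascades of any length.

Our main result is Theorem 1 in Section 2. It contains the existence theorem of Hägg and Wadbro (2017), admits exact dilations and erosions over scaled copies of a symmetric convex shape, and, for untruncated neighborhoods, determines precisely which cascades of these operators guarantee existence. Section 3 reduces cascades to a normal form and proves a compactness lemma. Section 4 contains the geometric part of the proof. Section 5 shows that, in the cases of existence and with a positive minimum stiffness, the exact problem is the limit of exponentially filtered problems.

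## 2 Existence of solutions to the morphologically filtered minimum compliance problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded and connected Lipschitz domain, clamped on a nonempty open boundary portion $\Gamma_D$. We set $\mathcal U=\{v\in H^1(\Omega)^d\mid v|_{\Gamma_D}=0\}$ and
$$\ell(v)=\int_\Omega b\cdot v+\int_{\partial\Omega\setminus\Gamma_D}b_\Gamma\cdot v,$$
where $b$ and $b_\Gamma$ are square integrable. The compliance of a physical design $\mu:\Omega\to[0,1]$ is
$$J(\mu)=\sup_{v\in\mathcal U}\Big\{2\ell(v)-\int_\Omega\tilde\rho(\mu)\,E\epsilon(v):\epsilon(v)\Big\},\qquad \tilde\rho(\mu)=\underline\rho+(1-\underline\rho)P(\mu).\tag{1}$$
Here, $\epsilon(v)$ is the strain, $E$ is a constant, symmetric, and positive definite elasticity tensor, $0\le\underline\rho<1$, and $P:[0,1]\to[0,1]$ is continuous.

By dominated convergence, $J$ is a supremum of functionals that are continuous under almost everywhere (a.e.) convergence. Hence, $J$ is lower semicontinuous under such convergence. If $\underline\rho>0$, then $J(\mu)=\ell(u_\mu)$, where $u_\mu$ is the equilibrium displacement, and Korn's inequality gives
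$$\|u_{\mu'}-u_\mu\|_{H^1}\le C\,\|(\tilde\rho(\mu')-\tilde\rho(\mu))\,\epsilon(u_\mu)\|_{L^2}.\tag{2}$$
In this case, $u_\mu$ and $J(\mu)$ are continuous under a.e. convergence.

The neighborhood shape $B\subset\mathbb R^d$ is the open unit ball of an arbitrary norm $\|\cdot\|$. Balls, discs, and distances refer to this norm. We write $B(x,r)=x+rB$ and $B(x)=B(x,1)$, and a bar denotes closure. The shape is *strictly convex* if $\partial B$ contains no segment.

Let $D\supset\Omega$ be closed and convex, and let $\mathcal N(x,r)=B(x,r)\cap D$. The choice $D=\mathbb R^d$ gives untruncated neighborhoods, and $D=\overline\Omega$ gives the usual truncated ones when $\Omega$ is convex. A *design* is a measurable function $\rho:D\to[0,1]$, defined at every point. Its dilation and erosion of radius $r>0$ are
$$M_r\rho(x)=\sup_{\mathcal N(x,r)}\rho,\qquad M_{-r}\rho(x)=\inf_{\mathcal N(x,r)}\rho,\tag{3}$$
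where the supremum and infimum are pointwise, not essential. We let $M_0$ be the identity.

A *mean filter*, that is, a generalized $fW$-mean filter, maps $\rho$ to
$$x\mapsto g\Big(\int_D w(x,y)f(\rho(y))\,dy\Big).\tag{4}$$
Here, $f:[0,1]\to\mathbb R$ is continuous and injective, $g:f([0,1])\to[0,1]$ is continuous, $w$ is measurable, and each $w(x,\cdot)$ is a probability density. The exponential filters of Sigmund (2007),
$$M^\beta_{\pm r}\rho(x)=\pm\frac1\beta\log\Big(\frac1{|\mathcal N(x,r)|}\int_{\mathcal N(x,r)}e^{\pm\beta\rho}\Big),\qquad 0<\beta<\infty,$$
are of this form. We also set $M_s^\infty=M_s$.

Let $F$ be a finite, nonempty composition of mean filters and operators $M_s$ with $s\ne0$. Whenever a mean filter is directly followed by some $M_s$, we assume that its weights $x\mapsto w(x,\cdot)$ are continuous into $L^1(D)$. We collect the operators applied before the first mean filter in
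$$G=M_{s_N}\circ\dots\circ M_{s_1},\qquad S_0=0,\quad S_k=s_1+\dots+s_k.\tag{5}$$
Thus, $N=0$ if $F$ starts with a mean filter, and $F=G$ if it contains none. We write $G^\beta$ for the cascade with each $M_{s_k}$ replaced by $M^\beta_{s_k}$, and $R=\max_kS_k-\min_kS_k$.

For $V>0$, the minimum compliance problem is
$$\min_{\rho\in\mathcal A}J(F\rho),\qquad\mathcal A=\Big\{\text{designs }\rho\ \Big|\ \int_\Omega F\rho\le V\Big\}.\tag{6}$$
We consider the following two conditions.

- **(C1)** $S_N=\max_{0\le k\le N}S_k$ or $S_N=\min_{0\le k\le N}S_k$.
- **(C2)** $d=2$, $B$ is strictly convex, and $D=\mathbb R^2$.

**Theorem 1**

*(i) If (C1) or (C2) holds and $\mathcal A\neq\emptyset$, then problem (6) has a solution. If, in addition, $N\ge1$ and $\mathcal A$ contains a binary design, then the minimum over the binary designs in $\mathcal A$ is also attained.*

*(ii) Let $F=G$ violate (C1), and suppose that $d\ge3$ or that $B$ is not strictly convex. Let $\underline\rho>0$, $P^{-1}(\{1\})=\{1\}$, and let $\Omega$ contain a ball of radius $5R$. Then there are $V\in(0,|\Omega|)$ and a smooth body force $b$ such that problem (6) with $b_\Gamma=0$ has no solution.*

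*In particular, if $F=G$ and $D=\mathbb R^d$, then problem (6) has a solution for all data if and only if (C1) or (C2) holds.*

The proof rests on two propositions about the range of $G$, which are proved in Section 4.

**Proposition 1** *Let $N\ge1$ and assume (C1) or (C2). Let $\rho_m$ be designs and let $\beta_m\in(0,\infty]$ tend to $\infty$. Then there are a subsequence and a design $\rho$ such that $G^{\beta_m}\rho_m\to G\rho$ a.e. in $D$. If all $\beta_m=\infty$ and all $\rho_m$ are binary, then $\rho$ can be taken binary.*

**Proposition 2** *Under the assumptions of Theorem 1(ii), there are an open set $\Sigma\subset\Omega$ with $0<|\Sigma|<|\Omega|$ and designs $\rho_m$ such that $G\rho_m\to\mathbb 1_\Sigma$ a.e. in $\Omega$, while no design satisfies $G\rho=\mathbb 1_\Sigma$ a.e. in $\Omega$.*

*Proof of Theorem 1* (i) Let $(\rho_m)$ be a minimizing sequence. If $N\ge1$, Proposition 1 gives a subsequence and a design $\rho$ with $G\rho_m\to G\rho$ a.e., and $\rho$ is binary if the $\rho_m$ are. If $N=0$, we follow Hägg and Wadbro (2017). With $f$ taken from the first filter, a subsequence of $f\circ\rho_m$ converges weak\* in $L^\infty(D)$. The limit has values in the interval $f([0,1])$, so it equals $f\circ\rho$ for a design $\rho$. In both cases, the outputs of the first mean filter, if there is one, converge pointwise to its output for $\rho$.

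Each later mean filter preserves pointwise convergence. A mean filter with continuous weights has equicontinuous outputs, which therefore converge locally uniformly. Each $M_s$ preserves locally uniform convergence. Hence, $F\rho_m\to F\rho$ a.e. It follows that $\rho\in\mathcal A$, and $\rho$ is a minimizer by lower semicontinuity.

(ii) Take $\Sigma$ and $\rho_m$ from Proposition 2 and set $V=|\Sigma|$. By Vitali's theorem, countably many disjoint closed Euclidean balls in $\Sigma$ cover almost all of $\Sigma$. Let $\varphi_i$ be the standard smooth bump function on the $i$th ball, so that $\partial_1\varphi_i\ne0$ a.e. in that ball. Let $u_0=\sum_i\gamma_i\varphi_ie_1$, where $\gamma_i>0$ decay so fast that the series converges in every $C^k$. Then $u_0\in\mathcal U$, and $\epsilon(u_0)$ is nonzero a.e. in $\Sigma$ and zero outside $\Sigma$.

Set $b=-\operatorname{div}(E\epsilon(u_0))$. Termwise integration by parts gives $\ell(v)=\int_\Omega E\epsilon(u_0):\epsilon(v)$. Thus, $u_0$ is the equilibrium displacement for $\mathbb 1_\Sigma$, and $J(\mathbb 1_\Sigma)=\ell(u_0)$. Choosing $v=u_0$ in (1), we find that, for every $\mu$,
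$$J(\mu)\ge\ell(u_0)+\int_\Omega(1-\tilde\rho(\mu))\,E\epsilon(u_0):\epsilon(u_0).\tag{7}$$

Since $G(c\rho)=cG\rho$ for $0<c\le1$, there are $c_m\to1$ with $c_m\rho_m\in\mathcal A$. By (2) and (7), the infimum in (6) is $\ell(u_0)$. By (7), a minimizer would satisfy $G\rho=1$ a.e. in $\Sigma$, and the volume bound would force $G\rho=\mathbb 1_\Sigma$ a.e. in $\Omega$. Proposition 2 excludes this. □

*Remark 1* The theorem of Hägg and Wadbro (2017), with arbitrary neighborhoods of positive measure and with its extensions to weights, projections, and cascades, is the case $N=0$, $D=\mathbb R^d$, $\underline\rho>0$ without exact operators. If $\underline\rho=0$, the minimum may be infinite. It is finite when some admissible design has $\tilde\rho(F\rho)$ bounded away from zero.

*Remark 2* The dilate, erode, open, and close filters satisfy (C1). Opening with radius $r$ followed by closing with radius $r'$ has the partial sums $0,-r,0,r',0$ and violates (C1). So does close–open. Part (ii) therefore applies to the exact counterpart of the octagonal open–close filter used in the computations of Hägg and Wadbro (2017).

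## 3 Cascaded dilations and erosions

Since $M^\beta_{-s}\rho=1-M^\beta_s(1-\rho)$, every statement below has a *dual*, in which the signs of the radii, the inequalities, and upper and lower semicontinuity are reversed.

### 3.1 Reduction of a cascade

The first lemma follows from the standard rules of morphology (see Heijmans 1995).

**Lemma 1** *If $S_k\ge0$ for all $k$, then $G\ge M_{S_N}$. If $S_k\le S_N$ for all $k$, then $G\le M_{S_N}$.*

*Proof* The operators $M_s$ are monotone. Convexity of $D$ gives $M_sM_{s'}=M_{s+s'}$ when $ss'\ge0$, and symmetry of $B$ gives $M_rM_{-r}\le M_0\le M_{-r}M_r$ for $r\ge0$. By splitting the larger of two opposite radii, we obtain
$$M_rM_s\le M_{r+s}\le M_sM_r\qquad(r\ge0,\ s\in\mathbb R).$$
In the first case, this gives $M_{s_k}M_{S_{k-1}}\ge M_{S_k}$. In the second, it gives $M_{S_N-S_k}M_{s_k}\le M_{S_N-S_{k-1}}$. Both claims follow by induction. □

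Let $N\ge1$. Let $k_0$ and $k_1$ be the last indices at which $S_k$ is minimal and maximal, respectively. By duality, we may assume that $k_0<k_1$. If $k_1<N$, let $k_2$ be the last minimizer of $S_k$ over $k\ge k_1$. Then let $k_3$ be the last maximizer over $k\ge k_2$, and so on, until $k_n=N$. The numbers $r_i=|S_{k_i}-S_{k_{i-1}}|$ satisfy
$$R=r_1>r_2>\dots>r_n>0,$$
and (C1) holds if and only if $n=1$.

We call stages $k_{i-1}+1,\dots,k_i$ the $i$th *block*. Its own partial sums, after the initial zero, lie in $(0,r_i]$ and end at $r_i$ if $i$ is odd. They lie in $[-r_i,0)$ and end at $-r_i$ if $i$ is even. By Lemma 1, the block equals $M_{r_i}$ or $M_{-r_i}$, respectively.

Let $T=\cdots M_{r_3}M_{-r_2}$ be the composition of blocks $2,\dots,n$, and let $G_0$ be that of the first $k_0$ stages. Then
$$G=TM_RG_0,\qquad GM_{-S_{k_0}}=TM_R.\tag{8}$$
For the second identity, apply Lemma 1 to the radii $-S_{k_0},s_1,\dots,s_{k_1}$, whose partial sums lie in $[0,R]$ and end at $R$. Hence, $G$ and $TM_R$ have the same range.

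### 3.2 Compactness

Let $\overline M_s$ be defined as in (3), but with the closed neighborhoods $\overline B(x,|s|)\cap D$. Let $r>0$. The dilation $M_r\sigma$ of any design is lower semicontinuous, and $M_{r-\delta}\sigma\uparrow M_r\sigma$ as $\delta\downarrow0$. If $\sigma$ is upper semicontinuous, then so is $\overline M_r\sigma$, and $M_{r+\delta}\sigma\downarrow\overline M_r\sigma$.

For a sequence of designs, we use the relaxed limits familiar from $\Gamma$-convergence,
$$\operatorname{Li}\rho_m(x)=\sup_{\delta>0}\liminf_{m}\inf_{\mathcal N(x,\delta)}\rho_m,\qquad\operatorname{Ls}\rho_m(x)=\inf_{\delta>0}\limsup_{m}\sup_{\mathcal N(x,\delta)}\rho_m.$$
They enclose the pointwise lower and upper limits. The construction of $\sigma$ in the next lemma is the usual compactness argument of large deviation theory (O'Brien and Vervaat 1991).

**Lemma 2** *Suppose that $0<S_k\le S_N=r$ for $1\le k\le N$. Let $\rho_m$ be designs and let $\beta_m\in(0,\infty]$ tend to $\infty$. Then there are a subsequence and an upper semicontinuous design $\sigma$ such that, along this and every further subsequence,*
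$$\operatorname{Li}\rho_m\le\sigma\le\operatorname{Ls}\rho_m,\qquad M_r\sigma\le\operatorname{Li}G^{\beta_m}\rho_m\le\operatorname{Ls}G^{\beta_m}\rho_m\le\overline M_r\sigma.\tag{9}$$
*If all $\beta_m=\infty$, then $\sigma=\operatorname{Ls}\rho_m$. Moreover, $M_r\sigma=\overline M_r\sigma$ a.e. for every upper semicontinuous design $\sigma$. In particular, $G^{\beta_m}\rho_m\to M_r\sigma$ a.e.*

*Proof* First, let $N=1$. For nonempty, bounded, relatively open $A\subset D$, set
$$\Lambda_m(A)=\frac1{\beta_m}\log\Big(\frac1{|A|}\int_Ae^{\beta_m\rho_m}\Big),$$
or $\Lambda_m(A)=\sup_A\rho_m$ if $\beta_m=\infty$. This number lies between $\inf_A\rho_m$ and $\sup_A\rho_m$. If $A\subset A_1\cup\dots\cup A_l$, then
$$\Lambda_m(A)\le\max_i\Lambda_m(A_i)+\frac1{\beta_m}\log\frac{\sum_i|A_i|}{|A|}.\tag{10}$$

Fix a countable base of such sets $Q$, and choose a subsequence along which $\Lambda_m(Q)\to\Lambda(Q)$ for each of them. By (10), $\Lambda$ is monotone under inclusion. Hence, $\sigma(y)=\inf_{Q\ni y}\Lambda(Q)$ can be computed from arbitrarily small $Q$. This function is upper semicontinuous, satisfies the first part of (9), and equals $\operatorname{Ls}\rho_m$ if all $\beta_m=\infty$.

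If $y\in\mathcal N(x,r)$, then some $Q\ni y$ lies in $\mathcal N(x',r)$ for all $x'$ near $x$. Thus, (10) gives $\operatorname{Li}M_r^{\beta_m}\rho_m(x)\ge\Lambda(Q)\ge\sigma(y)$. If $t>\overline M_r\sigma(x)$, then finitely many $Q$ with $\Lambda(Q)<t$ cover $\overline B(x,r)\cap D$. They also cover $\mathcal N(x',r)$ for $x'$ near $x$, and $|\mathcal N(x',r)|\ge|\mathcal N(x,r/2)|>0$ for such $x'$. Thus, (10) gives $\operatorname{Ls}M_r^{\beta_m}\rho_m(x)\le t$. This proves (9) for $N=1$.

For general $N$, apply this case or its dual to each stage, and let $\sigma$ be the function from the first stage. For small $\delta>0$, the inputs $\eta_m$ and outputs $\eta_m'$ of stage $k$ satisfy
$$M_{s_k-\delta}\operatorname{Li}\eta_m\le\operatorname{Li}\eta_m',\qquad\operatorname{Ls}\eta_m'\le M_{s_k+\delta}\operatorname{Ls}\eta_m.$$
For $k=1$, both input limits may be replaced by $\sigma$. Since $S_k-k\delta\ge0$ and $S_k+k\delta\le r+N\delta$, Lemma 1 yields
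$$M_{r-N\delta}\sigma\le\operatorname{Li}G^{\beta_m}\rho_m\le\operatorname{Ls}G^{\beta_m}\rho_m\le M_{r+N\delta}\sigma.$$
Letting $\delta\to0$ proves (9).

Finally, if $M_r\sigma(x)<t<\overline M_r\sigma(x)$ with $t$ rational, then $x$ belongs to the set $Z_t$ of points at distance exactly $r$ from the closed set $\{\sigma\ge t\}$. If $y$ is a nearest point of that set to $x\in Z_t$, then $B(y,r)$ misses $Z_t$ and has $x$ on its boundary. So $Z_t$ contains no point of density one, and $|Z_t|=0$ by Lebesgue's density theorem. □

## 4 The role of the neighborhood shape

### 4.1 Strictly convex shapes in the plane

In Lemmas 3–5, $d=2$ and $B$ is strictly convex. No smoothness is assumed.

**Lemma 3** *Let $p,q\in\partial B$ be linearly independent, and let $x=\alpha p+\gamma q\in\partial B$ with $\alpha,\gamma>0$. Then $|\alpha-\gamma|<1<\alpha+\gamma$ and $x\in B(p+q)$.*

*Proof* The first claim is the strict triangle inequality. Assume that $\alpha\ge\gamma$. If $\gamma\le1$, then $\|x-p-q\|\le|\alpha-1|+1-\gamma<1$. If $\gamma>1$, then $x-p-q=\frac{\gamma-1}\gamma x+\frac{\alpha-\gamma}\gamma p$ has norm at most $(\alpha-1)/\gamma<1$. □

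We say that a vector $e$ *points inward* at $p\in\partial B$ if $p+te\in B$ for some $t>0$. In that case, $p+te'\in B$ for all $e'$ near $e$ and all small $t>0$. A *half circle* is the part of $\partial B$ on one side of a line through the origin.

**Lemma 4** *Let $\Gamma$ be an open half circle with endpoints $\pm a$, and let $U\supset B\cup\Gamma$ be open. Suppose that each endpoint $p$ satisfies either $p\in U$ or $B(p+q)\subset U$ for some $q\in\Gamma$. Then there is a vector $e$, pointing inward at every point of $-\Gamma$, such that $\overline B(te)\subset U$ for all small $t>0$.*

*Proof* Call $\omega$ a *tangent* if it lies strictly on the same side of $\mathbb Ra$ as $\Gamma$ and the line $a+\mathbb R\omega$ misses $B$. By strict convexity, the lines $\pm a+\mathbb R\omega$ then meet $\overline B$ only at $\pm a$. Each point of $-\Gamma$ is thus of the form $\alpha a-\gamma\omega$ with $|\alpha|<1$ and $\gamma>0$. Since $\alpha a\in B$, every tangent points inward at every point of $-\Gamma$.

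Fix a tangent $e$ and use coordinates $x=x_1a+x_2e$. Suppose that $z_t\in\overline B(te)\setminus U$ along a sequence $t\downarrow0$. The first coordinate of $z_t$ lies in $[-1,1]$. The second is positive, since otherwise $z_t$ would lie on the segment from $z_t-te\in\overline B$ to a point of $B\cap\mathbb Ra$, and hence in $B$.

A limit point of $(z_t)$ lies in $\overline B\setminus U$ and has a nonnegative second coordinate. It is therefore an endpoint of $\Gamma$, say $a$. By assumption, $B(a+q)\subset U$ for some $q\in\Gamma$.

Along a subsequence, $z_t\to a$ and $(z_t-a)/\|z_t-a\|\to\omega$ with $\omega_1\le0\le\omega_2$. Since $z_t\notin B$, the vector $\omega$ does not point inward at $a$. Hence, $\omega_2>0$. Since $\omega_1\le0$, neither does $-\omega$ point inward at $a$. Thus, $\omega$ is a tangent and points inward at $-q$. It follows that $-q+(z_t-a)\in B$ for small $t$. That is, $z_t\in B(a+q)\subset U$, a contradiction. □

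The second case in the next proof uses the three-circle configuration of Johnson (1916), extended to normed planes by Asplund and Grünbaum (1960). This configuration also underlies the planar Euclidean result of Longinetti et al. (2022).

**Lemma 5** *Let $W\subset\mathbb R^2$ be closed, $x\notin W$, and $B(x,r)\subset W+rB$. Then there are points $x'$ arbitrarily close to $x$ with $\overline B(x',r)\subset W+rB$.*

*Proof* We may assume that $x=0$ and $r=1$. Let $U=W+B$ and $K=\partial B\setminus U$. For $c\in K$, the open set $U_c=(\mathbb R^2\setminus W)-c$ contains $-c$ and every disc $B(c'-c)$ with $c'\in K$. We observe that

(∗) $U_c$ does not satisfy the assumptions of Lemma 4 for any $\Gamma\ni-c$.

Otherwise, $\overline B(c+te)$ would miss $W$ for small $t>0$, although $c+te\in B\subset W+B$. By Carathéodory's theorem, one of the following cases occurs.

*Case 1: $0\notin\operatorname{conv}K$.* Then $U$ contains a closed half circle, and Lemma 4 applies to $U$.

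*Case 2: $0$ is interior to a triangle with vertices $c_1,c_2,c_3\in K$.* Set $h=c_1+c_2+c_3$. Since $-c_3$ is a positive combination of $c_1$ and $c_2$, Lemma 3 gives $h\in B$. So there is $y\in W$ with $z=h-y\in B$, and $z\ne h$ because $0\notin W$.

The ray from $h$ through $z$ leaves $B$ at a point $z'$. After relabeling, $z'$ is a nonnegative combination of $c_1$ and $c_2$. By Lemma 3, $z'\in\overline B(c_1+c_2)$, and this closed disc also contains $h$. Strict convexity gives $z\in B(c_1+c_2)$, that is, $\|c_3-y\|<1$. This contradicts $c_3\in K$, so the case does not occur.

*Case 3: $K$ contains a pair $\pm a$.* Suppose that $K$ has a third point $c$, and let $\Gamma\ni-c$ have endpoints $\pm a$. The set $U_c$ contains $B$, the point $-c$, and the discs $B(\pm a-c)$. By Lemma 3, it contains $\Gamma$. This contradicts (∗), with $q=-c$ at both endpoints. Hence, $K=\{\pm a\}$.

Now fix either open half circle $\Gamma$ with endpoints $\pm a$, so that $\Gamma\subset U$. Let $p\in\{\pm a\}$. If $W$ missed $p+\Gamma$, the open set $U_p$ would contain $\Gamma\cup\{-p\}$. It would then contain a closed half circle with $-p$ in its relative interior, contrary to (∗). Thus, $p+q\in W$ for some $q\in\Gamma$, so $B(p+q)\subset U$. Lemma 4 applies to $U$. □

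*Proof of Proposition 1* Apply Lemma 2 or its dual to blocks $1,\dots,n$ in turn. This gives a subsequence and designs $\sigma_0,\dots,\sigma_{n-1}$, where $\sigma_{i-1}$ comes from the inputs of block $i$. They are alternately upper and lower semicontinuous, and (9) gives
$$M_R\sigma_0\le\sigma_1\le\overline M_R\sigma_0,\qquad\overline M_{-r_2}\sigma_1\le\sigma_2\le M_{-r_2}\sigma_1,\qquad\dots\tag{11}$$
Moreover, $G^{\beta_m}\rho_m$ converges a.e. to the exact $n$th block applied to $\sigma_{n-1}$. If $n=1$, then $\rho=M_{-S_{k_0}}\sigma_0$ is as required, by (8). Let therefore $n\ge2$, so that (C2) holds.

We first show that $\sigma_1=M_R\tau$, where $\tau=M_{-R}\sigma_1$. The inequality $M_R\tau\le\sigma_1$ always holds. Let $t<\sigma_1(x)$ and $W=\{\sigma_1\le t\}$, a closed set that does not contain $x$. Suppose that $B(x,R)\subset W+RB$. Lemma 5 gives $x'\notin W$ with $\overline B(x',R)\subset W+RB$. By (11), there is $y\in\overline B(x',R)$ with $\sigma_0(y)>t$, and then $\sigma_1>t$ on $B(y,R)$. So $y\notin W+RB$, a contradiction. Hence, some $y\in B(x,R)$ has $B(y,R)\cap W=\emptyset$, which gives $M_R\tau(x)\ge t$.

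Next, if $n\ge3$, we show that $\sigma_2=M_{-r_2}\sigma_1$. Let $t<M_{-r_2}\sigma_1(x)$, and define the open set $O=\{\tau>t\}+(R-r_2)B$. Then
$$B(x,r_2)\subset\{\sigma_1>t\}=\overline O+r_2B.$$
There are points $x'$ arbitrarily close to $x$ with $\overline B(x',r_2)\subset\{\sigma_1>t\}$. Indeed, if $x\in\overline O$, any $x'\in O$ will do, and otherwise Lemma 5 applies. By (11), $\sigma_2(x')\ge t$. Upper semicontinuity gives $\sigma_2(x)\ge t$, as needed.

Since the radii decrease strictly, this argument and its dual can be repeated to give $\sigma_3=M_{r_3}\sigma_2$, and so on. The limit is therefore $T\sigma_1=TM_R\tau$, which by (8) equals $G\rho$ with $\rho=M_{-S_{k_0}}\tau$.

If all $\beta_m=\infty$ and all $\rho_m$ are binary, then each $\sigma_i$ is a relaxed limit of binary designs. Hence, the $\sigma_i$ and $\rho$ are binary. □

*Remark 3* Proposition 1 and Theorem 1(i) also hold if, in (C2), $D$ is an axis-parallel rectangle and $B$ is symmetric in both coordinate axes. Let $p:\mathbb R^2\to D$ fold the plane onto $D$ by repeated reflection. This map is nonexpansive and is an isometry from each reflected copy of $D$ onto $D$. So $p(B(x,r))=\mathcal N(p(x),r)$, and likewise for closed discs. Composition with $p$ thus commutes with $M_s$ and $\overline M_s$, and the argument following (11) applies to the functions $\sigma_i\circ p$.

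### 4.2 All other shapes

We now construct holes that can be kept separate along a sequence of designs, but that force an additional point into the void in the limit.

**Lemma 6** *Suppose that $d\ge3$ or that $B$ is not strictly convex, and let $0<\theta<1$. Then there are sets $W,W_m\subset\mathbb R^d$ such that each $\mathbb R^d\setminus W_m$ is a union of open unit balls and*

- *(a) each point of $W$ is a limit of points $x_m\in W_m$;*
- *(b) $B\subset W+B$;*
- *(c) for some $y_0\in\theta B$, the ball $B(y_0,\theta)$ misses $W_m$ for all large $m$.*

*Proof* We repeatedly use the following fact. If a closed ball contains $x$ and misses a closed set, then a small translate of it still misses that set and contains $x$ in its interior.

*Case 1: $B$ is not strictly convex.* There is a vector $\nu$ with $\max_{x\in\overline B}\nu\cdot x=1$ such that the face $\Phi=\{x\in\overline B\mid\nu\cdot x=1\}$ has positive diameter. Fix $p\in\Phi$. Let $O$ be a relatively open subset of $\nu^\perp$ that contains $\theta(\Phi-p)$ and has smaller diameter than $\Phi$. Let $W$ be the relative boundary of $O$.

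For $0<t<1$, the section $\{x\in\overline B\mid\nu\cdot x=1-2t\}$ contains $(1-t)\Phi-t\Phi$, and hence a translate of every segment in $\Phi$. Thus, for $y\in B$, the convex set $B(y)\cap\nu^\perp$ has diameter at least that of $\Phi$. It contains $0\in O$ but does not lie in $O$, so it meets $W$. This proves (b).

The support function of $B$ is differentiable a.e. So there are rotations $L_m$ tending to the identity such that $x\mapsto L_m\nu\cdot x$ has a unique maximizer $p_m$ on $\overline B$. Set $W_m=L_mW$, which gives (a). If $x\notin W_m$ and $L_m\nu\cdot x\le0$, then $\overline B(x-p_m)$ contains $x$ and misses $W_m$. If $L_m\nu\cdot x>0$, the same holds for $\overline B(x+p_m)$. So the complement of $W_m$ is a union of open unit balls.

Finally, $\overline B(-\theta p,\theta)$ contains $0$ and meets $\nu^\perp$ exactly in $\theta(\Phi-p)\subset O$. It therefore misses the compact set $W$, and (c) follows.

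*Case 2: $B$ is strictly convex and $d\ge3$.* It suffices to find a compact set $Y\subset\partial B$ such that

- (I) $\overline B(y)$ meets $Y$ for all $y$ near $0$;
- (II) every $x\in B$ lies in a closed unit ball that misses $Y$.

Indeed, let $W$ and $W_m\subset W$ be the complements of $Y+\overline B$ and $Y+(1+1/m)B$, respectively. Then (a) holds, and (II) gives (b). For $p\in Y$, strict convexity gives $\overline B(\theta p,\theta)\subset B(p)\cup\{0\}$. By (I), $0\notin\overline W$. So this closed ball contains $0$ and misses $\overline W$, which gives (c).

Let $\pi$ be the projection onto the first two coordinates. Then $\Delta=\pi B$ is the unit disc of a strictly convex norm, and each point of $\partial\Delta$ has exactly one preimage in $\overline B$. By continuity, there are $a_1,a_2\in\partial\Delta$ such that $a_3=-a_1-a_2\in\partial\Delta$. Let $\hat a_i\in\overline B$ be the preimage of $a_i$, and let $\Theta=\operatorname{conv}\{a_1,a_2,a_3\}$. We show that
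$$Y=\partial B\cap\pi^{-1}\{\lambda a_1,\lambda a_2,\lambda a_3\}$$
satisfies (I) and (II) when $\lambda<1$ is close to 1. As $\lambda\to1$, these sets accumulate only at the points $\hat a_i$. Below, $\{i,j,k\}=\{1,2,3\}$.

*Proof of (I).* Let $\psi(\xi)$ be the width of the fiber $\overline B\cap\pi^{-1}(\xi)$ in the last coordinate. The function $\psi$ is concave, it is positive and continuous on $\Delta$, and $\psi(\lambda a_i)\to0$ as $\lambda\to1$.

The segment $I_i=a_i+\frac12[a_j,a_k]$ lies in $\Delta$, since its endpoints are $(a_i-a_k)/2$ and $(a_i-a_j)/2$. Hence, for $\lambda$ near 1, we have $\psi\ge\psi(\lambda a_i)$ on $\lambda I_i$. By concavity, the same holds on the triangle $\lambda a_i+\frac\lambda2\operatorname{conv}\{0,a_j,a_k\}$. The three triangles $\operatorname{conv}\{0,a_j,a_k\}$ cover a neighborhood of $0$. So, for each small $y$, there is an $i$ with
$$\psi(\lambda a_i-\pi y)\ge\psi(\lambda a_i).$$
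The compact convex set $\overline B(y)\cap\pi^{-1}(\lambda a_i)$ is then too wide to lie in the open ball $B$. If $\|y\|\le1-\lambda$, it contains the point $\lambda\hat a_i\in B$. It therefore meets $\partial B$, at a point of $Y$.

*Proof of (II).* We first claim that, for some $\kappa>1$, each point of $\Theta\setminus\frac12\overline\Delta$ other than a vertex lies in an open disc of radius $\kappa$ that contains no vertex. Such a point lies in one of the six triangles $\operatorname{conv}\{a_i,a_i/2,(a_i+a_j)/2\}$.

Choose $a'=\alpha a_i+\gamma a_j\in\partial\Delta$ close to $a_j$, with $\alpha,\gamma>0$. The open unit disc centered at $a_i+a'$ has $a_i$ on its boundary. It contains $a_i/2$ and $(a_i+a_j)/2$, and its closure misses $a_k$, since this is so for $a'=a_j$. Its closure also misses $a_j$, because the inequalities in Lemma 3 give
$$\|a_i+a'-a_j\|_\Delta\ge1+\alpha-|\gamma-1|>1.$$
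Enlarging the disc slightly by a homothety centered at $a_i$ proves the claim.

Now let $\lambda\kappa>1$ and $x\in B$. If $x\notin\operatorname{conv}Y$, a separating hyperplane gives the required ball. So let $x\in\operatorname{conv}Y$, which implies $\pi x\in\lambda\Theta$. Note that every closed unit disc containing $\pi x$ is the projection of a closed unit ball containing $x$. There are three possibilities.

1. Suppose that $\pi x\notin\frac12\overline\Delta$ and $\pi x\notin\pi Y$. By the claim, $\pi x$ lies in an open disc of radius $\lambda\kappa>1$ that misses $\pi Y$. It then lies in a closed unit disc that misses $\pi Y$, and we lift this disc.

2. Suppose that $\pi x=\lambda a_i$. The closed unit disc centered at $(1+\lambda)a_i$ meets $\pi Y$ only at its boundary point $\pi x$. Its lift meets the fiber over $\pi x$ only at $x$, and $x\notin Y$.

3. Suppose that $\pi x\in\frac12\overline\Delta$. As $\lambda\to1$, such points accumulate only in the compact set $X=\operatorname{conv}\{\hat a_1,\hat a_2,\hat a_3\}\cap\pi^{-1}(\frac12\overline\Delta)$, which lies in $B$ by strict convexity. Fix a nonzero $z\in\ker\pi$, independent of $\lambda$, so small that $X\subset B(z)$. Since the preimages $\hat a_i$ are unique, $\overline B(z)$ contains none of them. For $\lambda$ near 1, this ball therefore contains all such $x$ and misses $Y$. □

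*Proof of Proposition 2* We use the notation of Section 3.1, where now $n\ge2$. After rescaling the norm and translating, $R=1$ and $5B\subset\Omega$. Fix $\theta\in(r_2,1)$ and set $q=r_2-r_3+r_4-\cdots\in(0,r_2]$. The partial sums of $T$ lie in $[-r_2,0]$ and end at $-q$. The dual of Lemma 1 gives $T\le M_{-q}$ and $M_{q-\theta}T\ge M_{-\theta}$. That is, for every design $\eta$ and all $x,y\in D$,
$$T\eta\le\eta(x)\ \text{ on }\mathcal N(x,q),\qquad T\eta\ge\inf_{\mathcal N(y,\theta)}\eta\ \text{ on }\mathcal N(y,\theta-q).\tag{12}$$
The balls $B(x,q)$ and $B(y,\theta-q)$ overlap whenever $\|x-y\|<\theta$.

Take $W$, $W_m$, and $y_0$ from Lemma 6. Let $\eta_m$ be $M_1$ applied to the indicator of $D\setminus(W_m+B)$. Then $\eta_m=1-\mathbb 1_{W_m}$ on $4B$, and $T\eta_m$ is in the range of $G$ by (8).

Applying Lemma 2 or its dual to the last operator in $T$, we obtain a subsequence along which $T\eta_m\to\chi$ a.e. The limit agrees a.e. both with a lower and with an upper semicontinuous binary design. Hence, both $\{\chi=1\}$ and $\{\chi=0\}$ agree in $\Omega$ with open sets, up to null sets. This also justifies the reduction by duality. We let $\Sigma$ be the first of these open sets. By (a), (c), and (12),
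$$\chi=0\ \text{ a.e. on }B(x,q)\text{ for each }x\in W\cap2B,\qquad\chi=1\ \text{ a.e. on }B(y_0,\theta-q).\tag{13}$$
Since $W\cap2B\ne\emptyset$ by (b), we have $0<|\Sigma|<|\Omega|$.

Suppose that $G\rho=\chi$ a.e. in $\Omega$. By (8), $G\rho=T\eta$ with $\eta=M_1\tau$ for some design $\tau$. If $\eta(0)=0$, then $T\eta=0$ on $B(0,q)$ by (12). This ball overlaps $B(y_0,\theta-q)$, contrary to (13). Hence, $\tau(z)>0$ for some $z\in B$.

By (b), there is $x\in W\cap B(z)$, and $x\in2B$. Set $y=x+\theta(z-x)$. Then $B(y,\theta)\subset B(z)$, so (12) gives $T\eta\ge\tau(z)>0$ on $B(y,\theta-q)$. Since $\|x-y\|<\theta$, this ball overlaps $B(x,q)$, again contrary to (13). So no such $\rho$ exists. □

## 5 Convergence of exponentially filtered problems

For each finite $\beta$, problem (6) with $F=G^\beta$ has a solution $\rho_\beta$, by the case $N=0$ of Theorem 1. In computations, $\beta$ is often increased gradually. The next theorem identifies the limit of the global minimizers.

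**Theorem 2** *Let $N\ge1$ and $\underline\rho>0$, and assume (C1) or (C2). As $\beta\to\infty$, $J(G^\beta\rho_\beta)$ tends to the minimum of problem (6) with $F=G$. Every sequence $\beta\to\infty$ has a subsequence along which $G^\beta\rho_\beta\to G\rho^*$ in $L^1(\Omega)$, where $\rho^*$ solves that problem. The corresponding displacements converge in $H^1(\Omega)^d$.*

*Proof* We first show that the images of continuous designs are $L^1(\Omega)$-dense in the range of $G$. If $\phi$ is continuous, then $M_s\phi=\overline M_s\phi$, and this function is continuous. By (8), it thus suffices to approximate a given $TM_R\tau$ by $TM_R\phi$ with $\phi$ continuous.

Let $n=1$. Replacing $\tau$ by its upper semicontinuous envelope does not change $M_R\tau$, since the neighborhoods are relatively open. For continuous designs $\phi_j\downarrow\tau$, we then have $M_R\phi_j\downarrow\overline M_R\tau$, which equals $M_R\tau$ a.e. by Lemma 2.

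Let $n\ge2$, so that (C2) holds. Suppose that designs $\eta_j$ in the range of $M_R$ satisfy $\operatorname{Li}\eta_j=\eta$ along every subsequence. The proof of Proposition 1, applied to $TM_R$ with all $\beta_m=\infty$, then has $\sigma_1=\eta$ and shows that $T\eta_j\to T\eta$ in $L^1(\Omega)$. We use this observation twice.

First, it applies to $\eta=M_R\tau$ and $\eta_j=\eta(\cdot/\lambda_j)$ with $\lambda_j\downarrow1$, because $\eta$ is lower semicontinuous and
$$\eta_j=M_R\zeta_j,\qquad\zeta_j=M_{(\lambda_j-1)R}\big(\tau(\cdot/\lambda_j)\big).$$
Second, each $\zeta_j$ is lower semicontinuous, and is therefore an increasing limit of continuous designs $\phi_l$. The continuous functions $M_R\phi_l$ increase to $\eta_j$, so the observation applies again. This proves the density.

If $\phi$ is continuous, then Lemma 2, applied one stage at a time, shows that $G^\beta\phi\to G\phi$ pointwise. Given $\rho\in\mathcal A$ for $F=G$ and $\delta>0$, we multiply $\rho$ by a constant slightly less than 1 and use the density and (2). This gives a continuous $\phi$ with $\int_\Omega G\phi<V$ and $J(G\phi)\le J(G\rho)+\delta$. For large $\beta$, the design $\phi$ is admissible for $G^\beta$. Hence,
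$$\limsup_{\beta\to\infty}J(G^\beta\rho_\beta)\le\min_{\rho\in\mathcal A}J(G\rho).$$

Conversely, Proposition 1 gives, from any sequence $\beta\to\infty$, a subsequence with $G^\beta\rho_\beta\to G\rho^*$ a.e., and hence in $L^1(\Omega)$. Then $\rho^*\in\mathcal A$, and by (2) the displacements and compliances converge. The preceding bound shows that $\rho^*$ is optimal and that the minimum values converge. □

## 6 Concluding summary

We have extended the existence theorem for $fW$-mean filters to cascades that contain exact dilations and erosions and satisfy (C1) or (C2). For cascades of exact operators over untruncated, scaled copies of one open, bounded, convex, and symmetric shape, one of these conditions is also necessary for existence with all data. Dilate, erode, open, and close guarantee existence for every such shape, also among binary designs. Open–close and close–open guarantee existence precisely for strictly convex shapes in the plane. Replacing a disc by a polygon, which is harmless for existence with mean filters, thus matters for the exact operators.

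The loads in our counterexamples are constructed for the purpose, and we make no claim of nonexistence for any particular benchmark. We have not treated nonconvex shapes, cascades whose exact stages use shapes that are not scaled copies of each other, or the limit of harmonic rather than exponential means.
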